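# On Competitive Analysis for the Peak Workload of Polling Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical optimality theorems for polling policies concern unfinished work, whereas competitive analysis of these policies has concentrated on completion and flow times. We ask how large the peak workload of an online policy must be, compared with that of a server of the same speed that knows all arrivals. Consider $k\ge2$ queues with positive, queue-dependent setup times whose sum is $S$. We show that the optimal deterministic competitive ratio is exactly $k-1$, and that clearing the queue with the most work attains it with additive term $4S$. For $k\ge3$, cyclic routing has no finite ratio under any service discipline. Our main result is a randomized policy with ratio $O(\sqrt k)$ against an oblivious adversary, with additive term $O(S\log n)$ on $n$ jobs. The order $\sqrt k$ is optimal when setup times are equal, and every ratio below $k-1$ requires an additive term of order $\log n$.

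## 1 Introduction

Consider a coating line that handles $k$ kinds of parts and must be cleaned whenever the kind changes. Parts arrive without a predictable pattern and wait in a common storage area. The line is the server of a polling system, and the storage it needs is determined by the largest amount of unfinished work that ever accumulates. The same quantity determines the shared memory of a transmitter that must be retuned between destinations.

Xu and Gautam [17] introduced competitive analysis for the standard polling disciplines, with total completion time as the objective. They found the same lower bound $k$ for static, random and queue-length based routing, where a random route is judged by its worst realization. They also showed that cyclic routing nearly attains this bound when processing times are similar. However, the classical arguments in favor of these disciplines are largely about unfinished work [11, 12]. It is therefore natural to ask how much more storage an online server needs than a server that knows the future.

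For this objective the three kinds of routing behave very differently. On a heavily loaded server, time lost to an unnecessary setup is never recovered. A policy that spends even one percent more time on setups than the optimum can accumulate an unbounded backlog. An online policy must therefore use its larger backlog to match the setup time of the optimum with no multiplicative loss. We determine how much larger that backlog has to be.

### 1.1 Problem Statement

One server of unit speed attends $k\ge2$ queues. An instance $I$ consists of $n$ jobs. The queue and the processing time $p_j>0$ of job $j$ become known at its release time $r_j\ge0$. Switching to queue $i$ requires a setup of length $\tau_i>0$, and initially no queue is set up. Jobs and setups cannot be interrupted. The server may idle, and it may set up a queue before any job arrives there. The system of [17] has $\tau_1=\dots=\tau_k$.

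For a schedule $\sigma$, the *workload* $W^\sigma(t)$ is the total remaining processing time of the jobs released in $[0,t]$. The objective is to minimize the *peak workload*
$$B^\sigma(I)=\max_t W^\sigma(t).$$

### 1.2 Preliminaries

Table 1 collects the notation.

| Notation | Meaning | Notation | Meaning |
|---|---|---|---|
| $k$ | Number of queues | $n$ | Number of jobs |
| $\tau_{\min},\tau_{\max}$ | Smallest and largest setup time | $S$ | $\sum_i\tau_i$ |
| $W^\sigma(t)$ | Workload at time $t$ | $N^\sigma(t)$ | Setup and idle time in $[0,t]$ |
| $B^\sigma(I)$ | Peak workload of $\sigma$ | $B^*(I)$ | Minimum over all schedules |

*Table 1: Notations*

**Visits and Lost Time.** A *visit* to queue $i$ is the interval $[u,z)$ from the start of a setup of $i$ to the start of the next setup. If $A(t)$ is the work released in $[0,t]$, then $W^\sigma(t)=A(t)-t+N^\sigma(t)$. Hence, for two schedules of the same instance,
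$$W^\pi(t)-W^\sigma(t)=N^\pi(t)-N^\sigma(t).\tag{1.1}$$
In particular, this difference is continuous in $t$.

**Scheduling Policies.** An online policy uses only the jobs released so far. A randomized policy is a distribution over deterministic online policies. The adversary is oblivious, meaning that the instance does not depend on the random choices of the policy.

**Competitive Ratios.** A policy $\pi$ is *$\rho$-competitive with additive term $f$* if
$$\mathbb E[B^\pi(I)]\le\rho B^*(I)+f(n)\qquad\text{for every instance }I.$$
The function $f$ may depend on $k$ and on the setup times, and we require $f(n)=o(\sqrt n)$. Our lower bounds hold for all such $f$. Our policies need only a constant or a logarithmic $f$. In the lower bound proofs, asymptotic notation treats $k$ and the setup times as fixed.

### 1.3 Related Work

Levy, Sidi and Boxma [11] compare service disciplines by their unfinished work along sample paths and show that exhaustive service dominates for a given polling order. Liu, Nain and Towsley [12] prove optimality properties of exhaustive service and largest-queue routing, the latter in symmetric stochastic systems. Perkins and Kumar [14] bound the buffer levels of clearing policies, including Clear-the-Largest-Work, under constant input rates. These papers do not compare with a server that chooses its route knowing all future arrivals.

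Apart from [17], the closest competitive results concern maximum flow time. Divakaran and Saks [5] give a constant-competitive algorithm for one machine with setups. Mäcker et al. [13] show that non-clairvoyant greedy-like algorithms have optimal ratio $\Theta(\sqrt n)$, and they obtain a constant ratio for two job types. Their lower bound inserts pauses just long enough for the setups of the optimum, and we use the same device. Our lower bounds show that the $k$-independent guarantee of [5] has no analogue for peak workload.

The length of the longest individual queue has been studied without setups [3], and in cup games where a cup is emptied instantly [4]. In the reordering buffer problem [16], the buffer size is fixed and the switching cost is minimized. The optimal randomized ratio there is doubly logarithmic in the buffer size [1], and a constant ratio is possible when the online buffer is a constant factor larger [7]. Such guarantees do not suffice here, since we need ratio one in setup time.

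We borrow two further ideas. Requesting an item again just after it has been served gives the linear deterministic and square-root randomized lower bounds in broadcast scheduling [9, 2], and our adversaries follow that pattern. Our sampling rule combines the Random Choice rule for reordering buffers [6] with the inverse-cost probabilities of Raghavan and Snir [15].

To our knowledge, no competitive ratio was previously known for the peak workload of a polling system. We make three contributions. (1) We determine the optimal deterministic ratio for every $k$ and all positive setup times, and show that a classical policy attains it. (2) We show that cyclic routing is not competitive for $k\ge3$. (3) We reduce the ratio to $O(\sqrt k)$ by randomization, at the price of a necessary logarithmic additive term, and prove a matching lower bound for equal setup times. Section 2 gives lower bounds for all policies, Section 3 treats the classical disciplines, and Section 4 presents the randomized policy. Section 5 concludes, and Appendix A contains the analysis of the randomized policy.

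## 2 General Results

We begin with an immediate consequence of the definition of workload.

**Fact 1.** *If a set of jobs released in $[a,t]$ has total processing time greater than $W^\sigma(t)$, then $\sigma$ works on one of them at some time in $(a,t)$. Moreover, $p_j\le B^*(I)$ for every job $j$.*

All our lower bounds use unit jobs, released in consecutive *frames*. A frame that starts at time $T$ and has $M$ jobs and *pause* $P$ releases its jobs at times $T,T+1,\dots,T+M-1$. It ends at $T+M+P$, where the next frame starts. The first frame starts at time $0$.

**Lemma 2.** *Consider an instance made of frames.*

*(a) Suppose each frame has a service order in which no job appears more than $d$ places earlier than in the release order, and whose setups, including the first, take no longer than the pause of that frame. Then $B^*(I)\le d+1+P_{\max}$, where $P_{\max}$ is the longest pause.*

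*(b) Let $T<T'$ be frame boundaries. Under any schedule, the workload just before $T'$ is at least the setup time spent in $[T,T']$ minus the sum of the pauses in $[T,T']$.*

*Proof.* (a) Begin serving each frame $d$ time units after it starts, and perform its setups and jobs without gaps. The job in place $\ell\in\{0,\dots,M-1\}$ starts no earlier than $T+d+\ell$, so it has been released. It finishes by $T+\ell+(d+1+P)$. Each frame is therefore finished before service of the next begins. Furthermore, at least $A(t)$ work is done by time $t+d+1+P_{\max}$. Since the speed is one, the workload at $t$ is at most $d+1+P_{\max}$.

(b) The work released in $[T,T')$ is $T'-T$ minus the pauses. The work done is at most $T'-T$ minus the setup time. ∎

A *block* is a sequence of $L$ consecutive jobs of a frame that belong to one queue. A block that starts at time $u$ is *pending* at time $t\ge u+L$ if no visit to its queue ends in $(u,t)$.

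**Lemma 3.** *If $c+1$ distinct queues have a block pending at time $t$, then the workload just before $t$ is at least $cL$.*

*Proof.* If the server has worked on a pending block before $t$, the visit in which it did so has not ended before $t$. This can hold for only one queue. Thus at least $c$ of the blocks are untouched. ∎

**Theorem 4.** *For any positive setup times, no deterministic online policy is $\rho$-competitive with $\rho<k-1$, even for unit jobs.*

*Proof.* Each frame consists of $k+1$ blocks. If they belong to queues $i_1,\dots,i_{k+1}$, the pause is $\sum_\ell\tau_{i_\ell}-\tau_{\min}$. Two of the blocks share a queue. Moving the earlier one directly behind the later one saves a setup and advances no job by more than $L$ places. By Lemma 2(a), for every choice of queues,
$$B^*(I)\le L+1+(k+1)\tau_{\max}.\tag{2.1}$$

Let $R=\lceil((k-1)L+2S)/\tau_{\min}\rceil$. We claim that, starting at any frame boundary $T$ and after any history, the adversary can force workload $(k-1)L$ within $R$ frames.

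When a block is about to start, the adversary chooses a queue that has received no block since $T$, or whose latest block is not pending. This choice depends only on earlier actions of the policy. If no such queue exists, the claim follows from Lemma 3, and the remaining blocks are chosen arbitrarily.

Suppose such a queue always exists. Then a visit to queue $i$ ends between the starts of any two successive blocks of $i$ released since $T$. These visits are distinct, and at most one of them began before $T$. The setup time during the $R$ frames is therefore at least
$$\sum_{\text{blocks}}\tau_i-S-\tau_{\max},$$
where each block contributes the setup time of its queue. The pauses add up to $\sum_{\text{blocks}}\tau_i-R\tau_{\min}$. Lemma 2(b) gives a workload of at least $R\tau_{\min}-2S\ge(k-1)L$, which proves the claim.

With $T=0$, the instance has $n=R(k+1)L=\Theta(L^2)$ jobs, so $f(n)=o(L)$. Letting $L\to\infty$ and using (2.1) gives $\rho\ge k-1$. ∎

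An oblivious adversary cannot see which blocks a randomized policy has served. It can still repeat a block at random.

**Theorem 5.** *If all setup times equal $\tau>0$, then every $\rho$-competitive randomized online policy has $\rho\ge\lfloor(\sqrt k-1)/2\rfloor$, even for unit jobs.*

*Proof.* Let $m=\lfloor\sqrt k\rfloor$ and $c=\lfloor(m-1)/2\rfloor=\lfloor(\sqrt k-1)/2\rfloor$. We may assume $c\ge1$. Fix disjoint sets $Q_0,\dots,Q_{m-1}$ of $m$ queues each, and let $R=\lceil2m(k+cL/\tau)\rceil$.

For $r=0,\dots,R-1$, frame $r$ starts at time $T_r$ and contains one block for each queue of $Q_{r\bmod m}$. These are followed, at time $v_r$, by one more block for a queue $J_r$ drawn uniformly and independently from the same set. The pause is $m\tau$, and the last frame ends at $T_R$. Serving the two blocks of $J_r$ together gives $B^*(I)\le L+1+m\tau$ for every outcome.

Fix a deterministic policy, and let $E$ be the event that its peak workload is less than $cL$. Set $X_r=1$ if the first block of $J_r$ in frame $r$ is not pending at $v_r$, or if the workload just before $v_r$ is at least $cL$. Otherwise set $X_r=0$. The schedule before $v_r$ is determined by $J_0,\dots,J_{r-1}$, so Lemma 3 gives
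$$\mathbb E[X_r\mid J_0,\dots,J_{r-1}]\ge1-\frac cm\ge\frac cm+\frac1m.\tag{2.2}$$

We now count visits on the event $E$. For each $r\le R-m$ and each $i\in Q_{r\bmod m}$, consider the last block of $i$ in frame $r$. There are at least $Rm-k$ such blocks. Call one *stuck* if it is pending at $T_{r+m}$.

A stuck block is pending at each of the $m$ times $T_{r+1},\dots,T_{r+m}$. The blocks counted in this way at a given time $T_j$ come from the preceding $m$ frames, so they belong to distinct queues. By Lemma 3 there are at most $c$ of them. Hence at most $cR/m$ blocks are stuck.

Each of the other blocks yields a visit to its queue that ends between the start of the block and $T_{r+m}$. In addition, each $r$ with $X_r=1$ yields a visit to $J_r$ that ends in $(T_r,v_r)$. For a fixed queue, all these intervals are disjoint. Thus the policy completes at least
$$Rm-k-\frac{cR}m+\sum_rX_r$$
setups by time $T_R$. The pauses total $Rm\tau$. By Lemma 2(b), the event $E$ implies
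$$\sum_rX_r<\frac{cR}m+k+\frac{cL}\tau\le\frac{cR}m+\frac R{2m}.$$
By (2.2) and Azuma's inequality [8], $\Pr(E)\le\exp(-R/(8m^2))$, which tends to zero as $L\to\infty$.

This bound is uniform over deterministic policies. By averaging, every randomized policy has expected peak at least $(1-o(1))cL$ on one of these instances. Since $n=\Theta(L^2)$, we obtain $\rho\ge c$. ∎

On a very long instance, a random adversary eventually imitates the adaptive one. This limits the additive term.

**Proposition 6.** *For any positive setup times, if a randomized online policy is $\rho$-competitive with $\rho<k-1$, then its additive term is $\Omega(\log n)$ for infinitely many $n$.*

*Proof.* Use the frames and the number $R$ from Theorem 4, but draw the queue of every block uniformly and independently. Let $q=k^{-(k+1)R}$, and release $L/q$ stretches of $R$ frames each.

Fix a deterministic policy. Conditionally on the past, each stretch agrees with the choices of the adversary of Theorem 4 with probability at least $q$. The peak is therefore at least $(k-1)L$ with probability at least $1-e^{-L}$. Averaging and (2.1) give $f(n)\ge(k-1-\rho)L-O(1)$. Finally, $\log n=O(L)$. ∎

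## 3 Scheduling Policies with Cyclic and Largest-Queue Routing

A schedule has *cyclic routing* if the server follows the order $1,2,\dots,k,1,\dots$ and passes over a queue only when that queue is empty. This includes the exhaustive, gated and $l$-limited policies of [17], with or without skipping and waiting.

**Theorem 7.** *Let $k\ge3$, with any positive setup times. There are arbitrarily large instances of unit jobs with $B^*(I)\le3+2S$ on which every schedule with cyclic routing has peak workload $\Omega(\sqrt n)$. Hence no policy with cyclic routing has a finite competitive ratio.*

*Proof.* A *period* consists of a block of queue 1, a block of queue 2, one job of queue 3, and another block of queue 2. A frame consists of two periods and has pause $2\tau_1+2\tau_2+\tau_3$. Postponing the two jobs of queue 3 to the end of the frame satisfies Lemma 2(a) with $d=2$. Thus $B^*(I)\le3+2S$.

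Release $R=\lceil(L+S)/\tau_3\rceil$ frames, and suppose that a cyclic schedule has peak less than $L$. By Fact 1, it works on every block while that block is being released. Let $t_1<t_2<t_3$ be such times for the three blocks of a period, and let $t_4$ be such a time for the first block of the next period.

A setup of queue 2 occurs in $(t_1,t_2)$, and a setup of queue 1 occurs in $(t_3,t_4)$. A setup of queue 3 occurs in $(t_2,t_4)$. Otherwise the job of queue 3 would still be waiting at the first switch after $t_3$, and that switch could not pass over it.

Thus every period except the last costs at least $\tau_1+\tau_2+\tau_3$ in setups. By Lemma 2(b), the final workload is at least $R\tau_3-S\ge L$, a contradiction. Since $n=\Theta(L^2)$, the theorem follows. ∎

We next let the route depend on the state. Consider exhaustive policies that idle when the system is empty and otherwise switch as soon as the current queue is empty. For $\alpha\ge1$, call such a policy *$\alpha$-greedy* if the queue it chooses always has at least $1/\alpha$ times the workload of every other queue.

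Clear-the-Largest-Work (CLW) [14] is $1$-greedy. If processing times differ by at most a factor $\gamma$, then choosing the queue with the most jobs is $\gamma$-greedy.

**Theorem 8.** *Let $\pi$ be $\alpha$-greedy. For every instance $I$, schedule $\sigma$ and time $t$,*
$$W^\pi(t)\le W^\sigma(t)+\alpha(k-2)B^\sigma(I)+4S.$$
*In particular, $B^{\mathrm{CLW}}(I)\le(k-1)B^*(I)+4S$.*

*Proof.* Write $D=W^\pi-W^\sigma$ and $\Delta=\alpha(k-2)B^\sigma(I)$. Suppose $D(t)>\Delta$. Since $D$ is continuous and $D(0)=0$, there is a last time $s<t$ with $D(s)\le\Delta$. The policy does not idle in $(s,t]$. Let $u_1<\dots<u_m$ be the times in $(s,t]$ at which it starts setups.

Consider $u=u_\ell$. Let $i$ be the chosen queue and $x$ its workload under $\pi$. This is not the very first setup of $\pi$, at which $D=0$. So the queue just left is empty, and $W^\pi(u)\le x+\alpha(k-2)x$. If $x\le W^\sigma(u)$, we would have $D(u)\le\Delta$. Therefore
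$$x>W^\sigma(u).\tag{3.1}$$

Suppose that $\ell<m$ and that $i$ was already chosen at one of $u_1,\dots,u_{\ell-1}$. Let $a$ be the end of the previous visit of $\pi$ to $i$, and let $z=u_{\ell+1}$. The work $x$ was released in $(a,u]$. By (3.1) and Fact 1, $\sigma$ works on queue $i$ at some time in $(a,u)$. Let $V$ be the visit of $\sigma$ containing that time.

If $V$ ends in $(a,z]$, we charge the setup at $u$ to the setup of $V$.

Otherwise, $\sigma$ is already set up for $i$ throughout $[u,z]$. Let $y$ be the work released to $i$ in $(u,z]$. Exhaustive service gives $z-u=\tau_i+x+y$. In this interval, $\sigma$ does at most $W^\sigma(u)+y<x+y$ work. It therefore idles for more than $\tau_i$ in $[u,z]$, and we charge the setup to this idle time.

The intervals $(a,z]$ of a fixed queue are disjoint, and all the intervals $[u,z)$ are disjoint. Hence nothing is charged twice. Every charged visit ends in $(s,t]$, and at most one of them began before $s$. The total charge is thus at most $N^\sigma(t)-N^\sigma(s)+\tau_{\max}$.

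The uncharged setups are the one in progress at $s$, the one at $u_m$, and the first one for each queue. They take at most $S+2\tau_{\max}$. By (1.1),
$$D(t)\le D(s)+S+3\tau_{\max}\le\Delta+4S.\qquad∎$$

Theorems 4 and 8 show that the optimal deterministic ratio is exactly $k-1$. For $k=2$, CLW is a cyclic exhaustive policy, so the condition $k\ge3$ in Theorem 7 is necessary.

## 4 Scheduling Policies with Randomized Routing

The proof of Theorem 8 charges a setup only when the chosen queue holds more work than the optimum holds in total. Guaranteeing such a queue takes a backlog of about $kB^*$. We now work with a backlog of about $cB^*$, where $c$ is much smaller than $k$, and combine two effects.

First, the optimum can be holding only a $1/c$ fraction of this backlog. A suitably random choice of queue therefore wastes only an $O(1/c)$ fraction of the setup time. This alone is not enough, because any positive rate of waste accumulates.

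Second, we can afford to delay the batches of $c$ randomly chosen queues and serve them in pairs. This saves a fraction of order $c/k$ of the setup time. The saving exceeds the waste once $c$ is a sufficiently large multiple of $\sqrt k$.

Let $g=\lceil\sqrt k\rceil$, and partition the queues into $g$ groups of at most $g$ queues each. Algorithm 1 describes a *planner*, which reads the jobs one at a time at their release times and appends them to a list. Simultaneous jobs are read in a fixed order. The planner takes no time and ignores what the server does. The *cost* of a set of jobs from queue $i$ is $\tau_i$.

> **Algorithm 1: Planner with Scale $b$**
>
> The planner keeps a pool of jobs, initially empty. Let $x_i$ be the work of queue $i$ in the pool, and let $X=\sum_i x_i$. At most one *run* is open at any time.
>
> **Batching.** On reading job $j$:
>
> 1. If a run is open for the queue of $j$, add $j$ to the run and append it to the list.
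> 2. Otherwise, put $j$ in the pool. If a run is open and more than $b$ work has entered the pool since it was opened, close it.
> 3. While no run is open and $X>108gb$:
>    - If some $x_i>2b$, remove the jobs of one such queue from the pool, open a run with them, and append them to the list.
>    - Otherwise, draw a queue $i$ with probability proportional to $x_i/\tau_i$. Remove its jobs from the pool and pass them to Parking as a *small batch*.
>
> **Parking.** The small batches are divided into consecutive *windows*. A window ends with the batch that brings its total cost to at least $2S$. For each window, choose one group uniformly and independently.
>
> 4. A small batch from outside the group is appended to the list at once.
> 5. For each queue in the group, its first, third, fifth, … small batches in the window are parked. A parked batch is appended together with the next small batch of its queue in the window.
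> 6. When the window ends, all batches still parked are appended, one after another.

The planner needs $b\ge B^*(I)$, which is not known in advance. Algorithm 2 adjusts the scale using the workload it observes.

> **Algorithm 2: Randomized Batching and Parking (RBP)**
>
> Let $K=222g$, and initially let $b=0$.
>
> 1. When a job arrives, let $W$ be the actual workload including this job. If $W\le Kb$, give the job to the current planner. Otherwise start a new *phase*: set $b=2W/K$, replace the list by all jobs present but not yet taken, sorted by queue, and start a fresh planner with scale $b$ for later jobs.
> 2. Whenever the server is free, it takes the first job on the list that it has not yet taken, performs a setup if needed, and processes the job. If there is no such job, it takes the oldest waiting job instead. It idles only when the system is empty.
>
> Arrivals at time $t$ are handled before the server decides at time $t$. A job served ahead of the list remains in the planner's records and is skipped when it appears on the list.

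**Theorem 9.** *For any positive setup times, any instance $I$ with $n\ge1$ jobs, and any $y\ge0$, with probability at least $1-e^{-y}$,*
$$B^{\mathrm{RBP}}(I)\le446\lceil\sqrt k\rceil\,B^*(I)+\bigl(29+13\ln(2n)+13y\bigr)S.$$
*Consequently,*
$$\mathbb E[B^{\mathrm{RBP}}(I)]\le446\lceil\sqrt k\rceil\,B^*(I)+\bigl(42+13\ln(2n)\bigr)S.$$

*Proof.* See Appendix A. ∎

RBP is work-conserving, needs no knowledge of $n$ or $B^*(I)$, and allows arbitrary positive processing times. We have not optimized its constants, and the stated ratio is below $k-1$ only for very large $k$. Table 2 summarizes the results.

| Policies | Lower bound | Upper bound | Additive term in upper bound |
|---|---|---|---|
| Cyclic routing, $k\ge3$ | Unbounded | None | None |
| Deterministic | $k-1$ | $k-1$ | $4S$ |
| Randomized | $\lfloor(\sqrt k-1)/2\rfloor$ (equal setups) | $446\lceil\sqrt k\rceil$ | $O(S\log n)$ |

*Table 2: Competitive Ratios for Peak Workload*

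## 5 Concluding Remarks and Future Work

We have measured the storage that a polling server needs because it cannot foresee arrivals. Up to an additive constant, the factor is exactly $k-1$ for deterministic policies, and CLW attains it. Cyclic routing, which has a bounded completion-time ratio when jobs are similar [17], has no bounded workload ratio once there are three queues. With a logarithmic additive term, randomization lowers the factor to $O(\sqrt k)$, and this order is optimal for equal setup times.

The leading constant of the randomized ratio remains open, as does its order for a given collection of unequal setup times. It would also be interesting to allow a setup time to depend on the queue being left. Our charging arguments use the fact that all setups of a given queue take the same time.

## A Proof for Theorem 9

We first record a standard exponential supermartingale estimate in the form we need.

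**Fact 10.** *Let $(U_h,V_h)_{h=1}^n$ be adapted to a filtration $(\mathcal F_h)$, with $U_h,V_h\in[0,M]$ and*
$$\mathbb E[V_h\mid\mathcal F_{h-1}]\ge3\,\mathbb E[U_h\mid\mathcal F_{h-1}].$$
*For $\lambda\ge0$, with probability at least $1-ne^{-\lambda}$, every interval $H$ of indices satisfies $\sum_{h\in H}(U_h-V_h)\le M\lambda$.*

*Proof.* For $u,v\in[0,1]$, convexity gives
$$e^{u-v}\le e^{-v}+e^u-1\le1-(1-e^{-1})v+(e-1)u.$$
Since $3(1-e^{-1})>e-1$, the process $\exp\bigl(\sum_{h=h_0}^{h_1}(U_h-V_h)/M\bigr)$, indexed by $h_1$, is a nonnegative supermartingale with initial value one. By the maximal inequality [10], it ever exceeds $e^\lambda$ with probability at most $e^{-\lambda}$. Take a union bound over $h_0$. ∎

Fix an instance $I$ and an optimal schedule $\sigma$. In the next three lemmas, the planner has a fixed scale $b\ge B^*(I)$ and reads a fixed suffix of the job sequence. Thus every job has size at most $b$, and $W^\sigma(t)\le b$ for all $t$.

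**Lemma 11.** *The pool and the parked batches together always contain at most $111gb$ work.*

*Proof.* We show by induction that $X\le(108g+1)b$. If no run is open when a job is read, then $X\le108gb$ beforehand, and the job adds at most $b$. Opening a run removes more than $2b$ from the pool. At most $2b$ enters the pool from then until the run closes, including the job that closes it. This proves the bound on $X$.

At most $g$ batches are parked at once, each containing at most $2b$ work. The total is at most $(110g+1)b\le111gb$. ∎

The *span* of a closed run or a small batch is the interval $(a,z]$, where $a$ is the earliest release time of its jobs and $z$ is the time at which the run is closed or the batch is drawn. At that moment the pool has no job of its queue. Hence spans belonging to the same queue are disjoint. We call a closed run or small batch of queue $i$ *paid* if a visit of $\sigma$ to $i$ ends in its span.

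Let $C_h$ be the cost of the $h$th small batch. Let $U_h=C_h$ if this batch is unpaid, and $U_h=0$ otherwise. There are at most $n$ draws, and we pad these sequences with zeros. Let $\mathcal F_h$ be generated by the first $h$ draws. The Batching stage does not depend on the groups chosen by Parking.

**Lemma 12.** *Every closed run is paid, and*
$$\mathbb E[U_h\mid\mathcal F_{h-1}]\le\frac1{36g}\,\mathbb E[C_h\mid\mathcal F_{h-1}].$$

*Proof.* Consider a run of queue $i$ with span $(a,z]$, opened at time $u$. It initially contains more than $2b$ work, so by Fact 1, $\sigma$ works on $i$ during $(a,u)$. While the run is open, more than $b$ work of other queues is read, all released in $[u,z]$. So $\sigma$ works on another queue during $(u,z)$. A visit to $i$ therefore ends in the span.

Now consider a draw at time $z$. Call a queue *bad* if $\sigma$ has done no work on its pool jobs before $z$, or if $\sigma$ is visiting it at time $z$. Queues of the first kind have total pool work at most $W^\sigma(z)\le b$. There is at most one queue of the second kind. It has pool work at most $2b$, since otherwise no draw would take place.

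If the drawn queue is not bad, then $\sigma$ has worked on it within the span and has left it by time $z$. The batch is then paid. With $Z=\sum_i x_i/\tau_i$, it follows that
$$\mathbb E[U_h\mid\mathcal F_{h-1}]\le\sum_{i\text{ bad}}\frac{x_i}{Z}\le\frac{3b}Z,
\qquad
\mathbb E[C_h\mid\mathcal F_{h-1}]=\frac XZ>\frac{108gb}Z.\qquad∎$$

The planner's output is a concatenation of *lots*. A lot is a run, a single small batch, or a pair of small batches appended together. Its jobs belong to one queue $i$, and its cost is $\tau_i$. They are consecutive on the list, because nothing else is appended while a run is open. Let $\Lambda(s,t)$ be the total cost of the lots that have a job appended during $[s,t]$.

**Lemma 13.** *For $\lambda\ge0$, with probability at least $1-2ne^{-\lambda}$, all $s\le t$ satisfy*
$$\Lambda(s,t)\le N^\sigma(t)-N^\sigma(s)+(5+3\lambda)S.$$

*Proof.* Apply Fact 10 with $V_h=C_h/(12g)$ and $M=S$, using Lemma 12. Except with probability $ne^{-\lambda}$, every interval $H$ of draws satisfies
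$$\sum_{h\in H}U_h\le\frac1{12g}\sum_{h\in H}C_h+\lambda S.\tag{A.1}$$

Next, condition on all draws. This fixes the windows, while their groups remain independent and uniform. Suppose a completed window $w$ contains $n_i$ small batches of queue $i$. Its cost $\Gamma_w=\sum_i n_i\tau_i$ lies in $[2S,3S)$. If its group is $G$, pairing saves
$$Y_w=\sum_{i\in G}\lfloor n_i/2\rfloor\tau_i\le2S.$$
Each queue belongs to $G$ with probability $1/g$, so
$$\mathbb E[Y_w]\ge\frac{\Gamma_w-S}{2g}\ge\frac{\Gamma_w}{4g}.$$
Apply Fact 10 to the pairs $(\Gamma_w/(12g),Y_w)$ with $M=2S$. Except with probability $ne^{-\lambda}$, every sequence of consecutive completed windows satisfies
$$\frac1{12g}\sum_w\Gamma_w\le\sum_wY_w+2\lambda S.\tag{A.2}$$

Assume (A.1) and (A.2), and fix $s\le t$. Let $H$ be the set of draws made in $[s,t]$, and let $w$ range over the completed windows contained in $H$. The other draws of $H$ lie in at most two windows and cost at most $6S$. Therefore
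$$\sum_{h\in H}U_h-\sum_wY_w\le(1+3\lambda)S.\tag{A.3}$$

Let $P$ be the total cost of the paid runs and paid small batches whose spans end in $[s,t]$. For each queue, at most one of these spans starts before $s$. The remaining spans yield distinct visits of $\sigma$ that end in $(s,t]$, and at most one of those visits began before $s$. Hence
$$P\le N^\sigma(t)-N^\sigma(s)+S+\tau_{\max}.\tag{A.4}$$

Among the lots counted by $\Lambda(s,t)$, at most one is a run that remains open after $t$. At most one lot per queue contains a batch parked before $s$. Every other lot is a run closed in $[s,t]$ or is made of batches drawn in $H$. Since closed runs are paid,
$$\Lambda(s,t)\le\tau_{\max}+S+P+\sum_{h\in H}U_h-\sum_wY_w.$$
Substituting (A.3) and (A.4), and using $\tau_{\max}\le S$, proves the lemma. ∎

It remains to pass from the planner to the server and to account for the changes of scale.

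*Proof of Theorem 9.* Write $\pi$ for RBP and $B^*=B^*(I)$. Let
$$\lambda=\ln(2n)+y,\qquad\beta=\max\Bigl\{B^*,\frac{(7+3\lambda)S}{110g}\Bigr\}.$$
The scale only increases, and after each arrival is handled the workload is at most $Kb$. So the peak is at most $K$ times the final scale. If the scale never reaches $\beta$, the peak is at most $K\beta$.

Otherwise, consider the first phase with scale $b\ge\beta$, starting at time $t_0$. The workload before the job that starts this phase is at most $K\beta$, and that job has size at most $B^*$. Thus
$$Kb\le2K\beta+2B^*.\tag{A.5}$$

Condition on the history up to the start of the phase. This fixes $b$ and the suffix of jobs still to be read, and the new planner uses fresh randomness. Let the planner and the server continue on this whole suffix as if no further phase could start. With probability at least $1-2ne^{-\lambda}=1-e^{-y}$, the conclusion of Lemma 13 holds. We show that the workload in this continuation then never exceeds $Kb$. It follows that the continuation coincides with the actual execution.

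Fix $t\ge t_0$, and let $D=W^\pi-W^\sigma$. Call a time *slack* if the server is free and has taken every job on the list. Let $s$ be the supremum of $t_0$ and the slack times in $[t_0,t]$.

At a slack time, every unfinished job is in the pool or is parked. Lemma 11 then gives $D\le W^\pi\le111gb=Kb/2$. We also have $D(t_0)\le Kb/2$, because $D$ is continuous and the workload of $\pi$ just before $t_0$ is at most $Kb/2$. By continuity,
$$D(s)\le Kb/2.$$

During $(s,t]$, the server does not idle and takes jobs only in list order. If $s>t_0$, every job put on the list before $s$ has been taken by time $s$. In all cases, each job taken in $(s,t]$ was therefore on the initial list of the phase or was appended during $[s,t]$.

The initial list requires at most $S$ setup time, and each lot requires at most one setup. Allowing for a setup that started at or before $s$, we obtain
$$N^\pi(t)-N^\pi(s)\le\tau_{\max}+S+\Lambda(s,t)\le N^\sigma(t)-N^\sigma(s)+(7+3\lambda)S.$$
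By (1.1) and the choice of $\beta$,
$$W^\pi(t)\le W^\sigma(t)+\frac{Kb}2+(7+3\lambda)S\le b+111gb+110gb\le Kb.$$

Hence, with probability at least $1-e^{-y}$, this phase is the last. In that case (A.5) gives
$$B^\pi(I)\le444g\beta+2B^*\le446gB^*+(29+13\lambda)S.$$
The same bound holds if the scale never reaches $\beta$. This proves the first assertion. Integrating the tail bound over $y\ge0$ adds $13S$ and gives the bound on the expectation. ∎
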